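# Near-Optimal Batch Complexity for Reinforcement Learning with Limited Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-batch reinforcement learning when the deployed policies can randomize only coarsely. For an MDP with $S$ states, $A$ actions and horizon $H$, Zhang, Jiang, Zhou and Ji (2022) obtain regret $\tilde O(\sqrt{SAH^3K})$ over $K$ episodes with $O(H+\log\log K)$ batches, using arbitrary action probabilities. Deterministic policies need $\Omega(SAH)$ batches. We determine the trade-off between these two cases. If every action probability is a multiple of $1/q$, the batch complexity is
$$H\left\lceil \frac Aq\right\rceil\ \max_{k\ge 0}\frac{\min\{S,(AH)^k\}}{q^k},$$
up to a factor that is polylogarithmic whenever $S\le \mathrm{poly}(A,H)$. The lower bound holds even for small linear regret, and the upper bound retains the near-optimal regret. In particular, policies that toss fair coins can need $S^{1-\epsilon}$ batches when unrestricted policies need $O(\log S)$.

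The proofs have two main ingredients: 1) an MDP of nested stopping problems, which no coarse policy can cover; 2) a rounding scheme for policies, whose size is controlled by hypercontractivity.

## 1 Introduction

A reinforcement learning (RL) agent usually revises its policy as data arrive. When a new policy must be approved by a medical board or written into hardware, each revision is expensive. In the multi-batch model of Zhang et al. (2022), the agent fixes the batch lengths in advance and follows one Markov policy during each batch. They show that $O(H+\log\log K)$ batches suffice for near-optimal regret, however many states and actions there are.

This independence of $S$ and $A$ comes from randomization, since deterministic policies must be switched $\Omega(SAH)$ times (Qiao et al., 2022). Zhang et al. merge many exploration policies into a single Markov policy with an operator called `Sum`. The resulting action probabilities can be very small.

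In practice, however, randomization is often coarse. Sequential clinical trials commonly assign equal probabilities to a few treatments (Lei et al., 2012). A hardware controller stores a few bits per probability. An analyst who weights by inverse propensities wants nonzero probabilities to stay away from zero. We formalize these restrictions as follows.

**Definition 1 (Resolution and floor).** Let $q\ge1$ be an integer. A policy has *resolution $q$* if it is Markov and all its action probabilities are multiples of $1/q$. A possibly history-dependent policy has *floor $1/q$* if, given the states and actions so far in the episode, each action has probability either $0$ or at least $1/q$.

Resolution $q$ implies floor $1/q$. Resolution $1$ means deterministic, and resolution $2^b$ means $b$ fresh random bits per step.

**Question 1.** *Can the batch complexity stay near $H$ when the policies have small resolution? If not, how does it depend on the resolution?*

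To state the answer, define
$$\Phi_q(u,B)=\max_{k=0,1,2,\dots}\frac{\min\{u,B^k\}}{q^k},\qquad \Psi=H\left\lceil\frac Aq\right\rceil\Phi_q(S,AH).$$
Put $\kappa=\lceil \ln S/\ln(AH)\rceil$ and $\ell=\ln(4SAHK)$.

**Theorem 1.** *Let $S\ge4$, $A\ge2$ and $H\ge2\kappa+2$. Suppose that an algorithm deploys at most $M$ distinct policies, all with floor $1/q$. It may choose them adaptively and switch after any episode. If its expected regret is at most $HK/64$ on every MDP with these parameters, then*
$$M\ \ge\ \frac{\Psi}{30\,\big(16(\kappa+1)\ell\big)^{\kappa+1}}.$$

Conversely, about $\Psi$ batches suffice, even with resolution $q$, a fixed schedule and near-optimal regret.

**Theorem 2.** *There is a universal constant $C$ with the following property. Let $S,A\ge2$, $\delta\in(0,1)$ and $\iota=\ln(6S^2AHK/\delta)$. Algorithm 1 deploys only policies of resolution $q$. It uses at most $\Psi\,(C\ell)^{2\kappa+7}$ batches, whose lengths are fixed in advance. On every MDP, with probability at least $1-\delta$,*
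$$\mathrm{Regret}(K)\le C\ell\iota\sqrt{SAH^3K}+(SAH\iota)^C K^{2/5}.$$

Thus, for $K\ge\mathrm{poly}(S,A,H)$ and under the conditions of Theorem 1, the batch complexity is $\Psi$ up to a factor $\ell^{O(\kappa)}$. When $S\le\mathrm{poly}(A,H)$, the exponent $\kappa$ is constant and the answer is $\tilde\Theta(\Psi)$.

The known lower bound $\Omega(H/\log_AK)$ for unrestricted policies vanishes as $K$ grows. The cost of coarse randomization does not, and it can be exponential in $H$.

**Theorem 3.** *Fix $q\ge1$, $c\ge1$ and $\epsilon\in(0,1)$. There is a sequence of parameters with $A=2$, $S\to\infty$ and $H=\Theta(\log S)$ for which the following holds. For every $K\ge4096S^{2c}$, an algorithm with floor $1/q$ and worst-case expected regret at most $S^c\sqrt K$ needs at least $S^{1-\epsilon}$ distinct policies.*

Theorems 1 and 3 are proved in Appendix B, and Theorem 2 in Appendices C and D.

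**Our contribution.** We give nearly matching bounds for every $q$. To our knowledge, only the deterministic and unrestricted cases were known. For $S\le\mathrm{poly}(A,H)$ the formula has three consequences.

- *Fair coins save only polylogarithmic factors.* For $q=2$ we have $\Psi\ge SAH/2^{\kappa+1}$. With two actions, this covers every algorithm that samples uniformly from a set of surviving actions.
- *The resolution needed for $\tilde O(H)$ batches is $\tilde\Theta(q^*)$, where $q^*=\max\{A,\min\{S,AH\}\}$.* Indeed, $\Psi=H$ for $q\ge q^*$, and $\Psi\ge Hq^*/q$ always.
- *The dependence on $S$ is a staircase.* For $q<AH$ and each integer $j\ge0$, $\Psi$ is constant on $(AH)^j\le S\le q(AH)^j$ and linear on $q(AH)^j\le S\le(AH)^{j+1}$.

For much larger $S$ the staircase becomes a power law. Suppose $q=(AH)^\gamma$ with $\gamma\in[0,1]$, $\log\ell=o(\log (AH))$ and $\log(AH)=o(\log S)$. Then both bounds equal $S^{1-\gamma+o(1)}$.

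## 2 Related Works

**Deterministic policies with low switching cost.** Bai et al. (2019) and Zhang et al. (2020) obtain switching costs logarithmic in $K$. Qiao et al. (2022) obtain $O(SAH\log\log K)$ switches and prove that $\Omega(SAH)$ are necessary for sublinear regret. Gao et al. (2021) give a related lower bound for linear MDPs. Qiao et al. also count rounds of adaptivity, each of which may contain many policies. Here, as in Zhang et al. (2022), a batch contains one policy.

**Unrestricted stochastic policies.** The closest work is Zhang et al. (2022), which attains the minimax regret rate (Azar et al., 2017; Domingues et al., 2021) with $O(H+\log\log K)$ batches. For pure exploration in $d$-dimensional linear MDPs, Huang et al. (2022) prove deployment lower bounds of $\Omega(dH)$ for deterministic policies and $\tilde\Omega(H)$ for arbitrary ones. Our layerwise warm-up follows Qiao et al. (2022) and Zhang et al. (2022). Our exploration design adds a regret penalty to the design in Lemma 1 of the latter, in the spirit of inverse gap weighting (Foster et al., 2021).

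**Hard instances.** Domingues et al. (2021) use a state in which the agent chooses how long to wait. We nest this device and combine it with the combination locks used by Huang et al. (2022) and Zhang et al. (2022). Paths indexed by $k$ departure times and actions also appear in a lower bound of Zhuo et al. (2026), for a different feedback model. Lykouris et al. (2021) show that uniform sampling from all plausible actions can be exponentially inefficient. Their result concerns a specific sampling rule, whereas Theorem 3 allows the action sets to be chosen in any way.

**Representing occupancy measures.** Any occupancy measure is realized by one Markov policy (Puterman, 1994). Finitely many criteria can also be matched by a finite mixture of deterministic policies; see Dufour and Prieto-Rumeau (2025) for a general treatment. Our Lemma 2 is an approximate statement between these two. It applies Maurey's sampling method (Pisier, 1981) separately at each state. The analysis uses the standard level-$k$ argument that goes back to Kahn et al. (1988).

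## 3 Preliminaries

**Episodic reinforcement learning.** Let $\mathcal X=[H]\times\mathcal S\times\mathcal A$ and $n=|\mathcal X|=SAH$. A triple $x=(h,s,a)$ has a known reward $r(x)\in[0,1]$ and an unknown next-state distribution $P_x$. Every episode starts at $s_1$. We write $V^*,Q^*$ for the optimal value functions and $\Delta^*(x)=V_h^*(s)-Q_h^*(s,a)\in[0,H]$.

A *model* $p$ assigns a sub-probability vector $p_x$ to each triple. The missing mass ends the episode. The occupancy $d_p^\pi(x)$ is the probability that $\pi$ visits $x$ under $p$. The suboptimality of $\pi$ is
$$\mathrm{Reg}(\pi)=V_1^*(s_1)-V_1^\pi(s_1)=\langle d^\pi_P,\Delta^*\rangle,$$
and $\mathrm{Regret}(K)$ is its sum over the $K$ episodes.

Given nonempty action sets $\mathcal B=\{\mathcal B_h(s)\}$, a *$\mathcal B$-policy* uses only actions in these sets. We use two standard facts.

- Any history-dependent $\mathcal B$-policy, including a mixture, has the same occupancy under $p$ as its *Markov version* $\mu_h(a|s)=\Pr[a_h=a\mid s_h=s]$. At unreached states we take $\mu$ uniform on $\mathcal B_h(s)$. The occupancies of $\mathcal B$-policies form a polytope.
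- For a Markov policy $\mu$, write $X\sim\mu$ for the random deterministic policy with independent entries $X_{h,s}\sim\mu_h(\cdot|s)$. An episode visits each $(h,s)$ at most once, so $d_p^\mu=\mathbb E_{X\sim\mu}\,d_p^X$.

Outside Appendix B, policies are Markov unless stated otherwise.

**Notations.** Inequalities between vectors are entrywise, and $\mathbb V(p,v)$ is the variance of $v$ under $p$. At any time, $N(x)$ is the larger of $1$ and the number of visits to $x$ so far. The empirical row is $\hat P_x$, an arbitrary distribution if $x$ is unvisited. The *lower model* is
$$\underline P_x(s')=\frac{\max\{0,\ \hat P_x(s')-2H\iota/N(x)\}}{1+1/(2H)}.$$
We set $J=\lceil\log_2(2K)\rceil$, $\eta=1/(4J)$ and $\Gamma=2^{18}n^5\iota^3$. In the proofs, $\mathrm{poly}$ denotes a quantity bounded by a universal power of $n\iota$.

## 4 Technique Overview

### 4.1 Nested Stopping Problems

Suppose that the agent can wait in a state for about $H$ steps, and can leave at any step with any of $A-1$ actions. This gives about $AH$ exits. An unrestricted policy can make them equally likely. A policy with floor $1/q$ loses at least a $1/q$ fraction of its remaining mass at every exit it uses. It therefore reaches only $\tilde O(q)$ exits with non-negligible probability.

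Nesting $k$ such problems produces about $\min\{S,(AH)^k\}$ leaves, of which one policy covers $\tilde O(q^k)$. This explains $\Phi_q(S,AH)$. A final search problem at each leaf contributes the factor $H\lceil A/q\rceil$.

### 4.2 Technical Challenges

**Difficulty in rounding.** To match the lower bound, we must show that no stochastic MDP is much harder to cover than these deterministic trees. Rounding probabilities to the nearest multiple of $1/q$ does not work, because the errors multiply along a trajectory.

**Difficulty in controlling regret.** Our rounding analysis needs every allowed action to have probability at least about $1/(AH)$ before rounding. Forcing this on bad actions would cause linear regret. We must therefore eliminate individual actions, and do so without losing another factor of $H$.

### 4.3 Key Techniques

**Rounding by sampling.** A *$q$-sample* of a Markov policy $\mu$ is obtained by drawing $q$ independent actions from $\mu_h(\cdot|s)$, independently for each $(h,s)$, and playing their empirical distribution. It has resolution $q$, and its expected occupancy is that of $\mu$. The function $\Phi_q$ reappears as a bound on its second moment.

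**Lemma 1.** *Suppose that all nonzero probabilities of $\mu$ are at least $\lambda$, where $0<\lambda\le1/2$. Let $f$ be a function of deterministic policies with $0\le f\le v$ and $\mathbb E_{X\sim\mu}f(X)\le1$, where $v\ge2$. Let $\pi$ be a $q$-sample of $\mu$, and let $Z=\mathbb E_{X\sim\pi}f(X)$. Then $\mathbb EZ=\mathbb E_{X\sim\mu}f(X)$ and*
$$\mathbb EZ^2\le4\,\Phi_q(v,\Lambda),\qquad \Lambda=(2+2\ln v)/\lambda .$$

*Proof.* Given $\pi$, draw $X,X'\sim\pi$ independently. Each has marginal law $\mu$, which gives the mean. Independently at each $(h,s)$, they use the same one of the $q$ draws with probability $1/q$, and independent draws otherwise. With the noise operator and degree decomposition of Appendix A,
$$\mathbb EZ^2=\langle f,\mathsf T_{1/q}f\rangle=\sum_kq^{-k}a_k,\qquad a_k=\|f^{=k}\|_2^2 .$$
We bound the weights $a_k$ in two ways. First, $\sum_ka_k=\mathbb Ef^2\le v$. Second, apply Lemma 3 with $\alpha=2+2\ln v$ and $\varrho^2=\lambda/\alpha=1/\Lambda$:
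$$\sum_k\Lambda^{-k}a_k\le\|f\|_{\alpha/(\alpha-1)}^2\le v^{2/\alpha}\le e .$$
By the definition of $\Phi_q$, we have $q^{-k}\le\Phi_q(v,\Lambda)(v^{-1}+\Lambda^{-k})$. Hence $\mathbb EZ^2\le(1+e)\Phi_q(v,\Lambda)$. ∎

**Rounding with a cost.** The following condition makes it cheap to give every allowed action a small probability.

**Definition 2.** A pair of nonnegative functions $(\Delta,W)$ is *admissible* for $(p,\mathcal B)$ if every $\mathcal B_h(s)$ contains an action with $\Delta=0$, and every $x=(h,s,a)$ with $a\in\mathcal B_h(s)$ satisfies
$$\Delta(x)\le2W_h(s),\qquad p_xW_{h+1}\le W_h(s)+\Delta(x).$$
The *cost* of a $\mathcal B$-policy is $c(\pi)=W_1(s_1)+\langle d_p^\pi,\Delta\rangle$.

A *target* is a nonnegative linear function $\theta(\pi)=\sum_x\theta_xd_p^\pi(x)$, with all $\theta_x\ge0$, that is at most $1$ for every policy. For $u$ targets, put
$$\Lambda_u=\frac{(2+2\ln(2u))AH}{\eta},\qquad D_u=\left\lceil\frac{8\ln(4u)}{\eta^2}\,\Phi_q(2u,\Lambda_u)\right\rceil,\qquad \omega_j=\frac{2^{-j}}{D_u}.$$

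**Lemma 2 (Rounding).** *Fix a model, action sets $\mathcal B$, an admissible pair and $u$ targets. For every $\mathcal B$-policy $\nu$, there are $\mathcal B$-policies $\pi^{j,i}$ of resolution $q$, indexed by $j\in[J]$ and $i\in[D_u]$, such that for every target $\theta$,*
$$\sum_{j,i}\omega_j\,\theta(\pi^{j,i})\ge\frac{\theta(\nu)}4-2^{-J},\qquad\text{and}\qquad \sum_{j,i}\omega_j\,c(\pi^{j,i})\le2J\,c(\nu).$$

The proof is in Appendix C. The weights $\omega_j$ do not depend on the model, which allows a fixed schedule.

## 5 Algorithms

To *deploy a family $\{\pi^{j,i}\}$ with budget $T$* means to run each $\pi^{j,i}$ as one batch of $\lceil\omega_jT\rceil$ episodes. This takes $JD_u$ batches and between $T/2$ and $T+JD_u$ episodes.

The algorithm has three stages. The first two make the empirical and true occupancies comparable. The third halves an accuracy parameter in each phase.

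**Algorithm 1 (Main algorithm).** Stop as soon as $K$ episodes have been played.

1. Let $\mathcal B$ allow all actions. Run `RawExploration`$(\mathcal B,K^{2/5})$.
2. Update $\mathcal B$ by `Eliminate`$(\mathcal B,K^{-1/5})$. Run `RawExploration`$(\mathcal B,K^{3/5})$. Set $\rho=\Gamma K^{-3/5}$.
3. For $m=0,1,2,\dots$, with $\epsilon_m=2^{-m}$ and $T_m=2^{30}nH^2\iota^2/\epsilon_m^2$:
   - Set $(\mathcal B,\hat\Delta,W)\leftarrow$ `Eliminate`$(\mathcal B,\epsilon_m)$.
   - Choose a $\mathcal B$-policy $\nu$ that maximizes $\sum_{x\in\mathcal X}\ln\big(d^\nu_{\hat P}(x)+\rho\big)-\frac n{\epsilon_m}\langle d^\nu_{\hat P},\hat\Delta\rangle$.
   - Apply Lemma 2 to $\nu$, with model $\hat P$, pair $(\hat\Delta,W)$ and the $n$ targets $d^\pi_{\hat P}(x)$. Deploy the resulting family with budget $T_m$.

### 5.1 Raw Exploration

**Algorithm 2 (`RawExploration`$(\mathcal B,T)$).** Start with the model $p=0$. For $h=1,\dots,H$:

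1. For each $s$, find a $\mathcal B$-policy maximizing $\Pr_{\pi,p}[s_h=s]$. Let $\nu$ be the Markov version of their uniform mixture.
2. Apply Lemma 2 to $\nu$, with $\Delta=W=0$ and the $S$ targets $\Pr_{\pi,p}[s_h=s]$.
3. Make $\lceil A/q\rceil$ versions of the family by overwriting step $h$, so that each $a\in\mathcal B_h(s)$ has probability at least $1/(2A)$ throughout some version. Deploy each version with budget $T$.
4. Set $p_x\leftarrow\underline P_x$ for all $x$ in layer $h$.

For step 3, cover $\mathcal B_h(s)$ by $\lceil A/q\rceil$ nonempty subsets of size at most $q$. Each version spreads $q$ units of mass $1/q$ as evenly as possible over one subset.

### 5.2 Action Elimination

**Algorithm 3 (`Eliminate`$(\mathcal B,\epsilon)$).**

1. Compute the optimal values $\hat V,\hat Q$ of $(\hat P,r)$ with actions restricted to $\mathcal B$. Set
$$\hat\Delta(x)=\hat V_h(s)-\hat Q_h(s,a),\qquad g(x)=\min\Big\{2H,\ \frac{14H^2\iota}{\epsilon N(x)}\Big\}.$$
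2. Maximizing over $\mathcal B$-policies, compute
$$W_h(s)=2\epsilon+\max_\pi\ \mathbb E_{\pi,\hat P}\Big[\sum_{t=h}^H\big(2g(x_t)-\hat\Delta(x_t)\big)\,\Big|\,s_h=s\Big],\qquad W_{H+1}=2\epsilon .$$
3. Return the sets $\{a\in\mathcal B_h(s):\hat\Delta(h,s,a)\le2W_h(s)\}$, together with $\hat\Delta$ and $W$.

The greedy policy shows that $W\ge2\epsilon$, so greedy actions survive. The Bellman equation for $W$ gives $\hat P_xW_{h+1}\le W_h(s)+\hat\Delta(x)$. Hence $(\hat\Delta,W)$ is always admissible for $\hat P$ and the returned sets.

## 6 Conclusion

The bound of Zhang et al. (2022) cannot be obtained with coarse randomization. Theorems 1 and 2 quantify the loss at every resolution, up to a factor $\ell^{O(\kappa)}$. We have not optimized this factor or the lower-order regret term. In particular, for unrestricted policies their bound $O(H+\log\log K)$ remains sharper by logarithmic factors. The exact dependence on $K$ at a given resolution is open.

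## References

- J.-Y. Audibert, R. Munos, C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 2009.
- M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.
- Y. Bai, T. Xie, N. Jiang, Y.-X. Wang. Provably efficient Q-learning with low switching cost. *NeurIPS*, 2019.
- O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*, 2021.
- F. Dufour, T. Prieto-Rumeau. Absorbing Markov decision processes: Geometric properties and sufficiency of finite mixtures of deterministic policies. arXiv:2512.17511, 2025.
- D. J. Foster, S. M. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- M. Gao, T. Xie, S. S. Du, L. F. Yang. A provably efficient algorithm for linear Markov decision process with low switching cost. arXiv:2101.00494, 2021.
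- J. Huang, J. Chen, L. Zhao, T. Qin, N. Jiang, T.-Y. Liu. Towards deployment-efficient reinforcement learning: Lower bound and optimality. *ICLR*, 2022.
- J. Kahn, G. Kalai, N. Linial. The influence of variables on Boolean functions. *FOCS*, 1988.
- H. Lei, I. Nahum-Shani, K. Lynch, D. Oslin, S. A. Murphy. A "SMART" design for building individualized treatment sequences. *Annual Review of Clinical Psychology*, 2012.
- T. Lykouris, M. Simchowitz, A. Slivkins, W. Sun. Corruption-robust exploration in episodic reinforcement learning. *COLT*, 2021.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.
- D. Qiao, M. Yin, M. Min, Y.-X. Wang. Sample-efficient reinforcement learning with loglog(T) switching cost. *ICML*, 2022.
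- Z. Zhang, Y. Jiang, Y. Zhou, X. Ji. Near-optimal regret bounds for multi-batch reinforcement learning. *NeurIPS*, 2022.
- Z. Zhang, Y. Zhou, X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*, 2020.
- Z. Zhuo, A. Gupta, V. Nagarajan. Learning Markov decision processes under fully bandit feedback. arXiv:2602.02260, 2026.

## A Technical Lemmas

On a finite product probability space, let $\mathsf T_\varrho f(X)$ be the mean of $f$ when each coordinate of $X$ is independently kept with probability $\varrho$ and resampled otherwise. There is an orthogonal decomposition $f=\sum_kf^{=k}$ with $\mathsf T_\varrho f=\sum_k\varrho^kf^{=k}$ (O'Donnell, 2014, Section 8.3).

**Lemma 3** (General Hypercontractivity Theorem; O'Donnell, 2014, Chapter 10). *Suppose that every outcome of every coordinate has probability at least $\lambda$. If $\alpha>2$ and $0\le\varrho\le\lambda^{1/2-1/\alpha}/\sqrt{\alpha-1}$, then $\|\mathsf T_\varrho f\|_2\le\|f\|_{\alpha/(\alpha-1)}$.*

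**Lemma 4.** *Let $\bar Z$ be the average of $D$ independent copies of $Z\ge0$, and let $t>0$.*

*(a) If $\mathbb EZ^2\le v$, then $\Pr[\bar Z<\mathbb EZ-t]\le e^{-Dt^2/(2v)}$.*

*(b) If $Z\in\{0,1\}$, then $|\bar Z-\mathbb EZ|\le\sqrt{2t\,\mathbb EZ/D}+t/D$ with probability at least $1-2e^{-t}$.*

*(c) If $Z\le H$ and $\hat\sigma^2$ is the variance of the empirical distribution, then $|\bar Z-\mathbb EZ|\le\sqrt{2\hat\sigma^2t/D}+3Ht/D$ with probability at least $1-3e^{-t}$.*

*(d) Let $Y_i$ be adapted indicators with conditional means $y_i$. With probability at least $1-e^{-t}$, we have $\sum_{i\le k}y_i\le2\sum_{i\le k}Y_i+2t$ for all $k$.*

*Proof.* Part (a) is the Chernoff bound with $e^{-z}\le1-z+z^2/2$ for $z\ge0$. Part (b) is Bernstein's inequality. Part (c) is Theorem 1 of Audibert et al. (2009). Part (d) is Ville's inequality for the supermartingale $\exp\sum_{i\le k}(y_i/2-Y_i)$. ∎

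## B Lower Bound (Proofs of Theorems 1 and 3)

### B.1 The construction

Fix integers $k\ge0$ and $w\ge1$ with $(k+1)w\le H/2$. Divide the first $(k+1)w$ steps into $k+1$ blocks of length $w$. Let $\mathcal A=\{0,\dots,A-1\}$.

An *exit* is a pair $(t,a)\in[w]\times[A-1]$, so there are $b=w(A-1)$ exits. Choose $L$ words of $k$ exits, where $1\le L\le\min\{b^k,(S-2)/2\}$. We call these words *leaves* and their prefixes *nodes*. There are also two absorbing states, the *sink* and the *goal*. The initial state is the empty word.

At the $t$-th step of block $i\le k$, the transitions are as follows.

- At a node $\sigma$ of length $i-1$, action $0$ stays at $\sigma$ if $t<w$ and leads to the sink if $t=w$. Action $a\ne0$ appends $(t,a)$ to $\sigma$ if the result is a node, and leads to the sink otherwise.
- At a node of length $i$, action $0$ stays and every other action leads to the sink.

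At most $2L$ nodes occur at any step. Since transitions may depend on the step, $S$ states suffice. Each reachable pair of a step and a node has exactly one history.

The reward is $1$ at the goal after step $(k+1)w$, and $0$ otherwise. The value of a policy is therefore $H_0\Pr[\text{goal}]$, where $H_0=H-(k+1)w\ge H/2$.

We complete block $k+1$ in two ways.

**Arms.** At a leaf $\sigma$, action $0$ waits as before. Action $a\ne0$ at the $t$-th step *pulls the arm* $(\sigma,t,a)$. In the MDP $P^0$, each of the $Lb$ arms leads to the goal with probability $1/2$ and to the sink otherwise. In $P^y$, the probability for arm $y$ is $1/2+\varepsilon$.

**Locks.** Each leaf has a code in $\mathcal A^w$. At the $t$-th step, playing the $t$-th symbol keeps the agent at the leaf, and any other action leads to the sink. Playing the whole code *opens* the lock. Opening leads to the goal at one leaf $\sigma^*$ and to the sink at the others.

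For $\tau\in(0,1)$, define
$$F_j(\tau)=\binom{\lfloor q\ln(1/\tau)\rfloor+j}{j}.$$

**Lemma 5.** *A policy with floor $1/q$ reaches at most $F_k(\tau)$ leaves with probability at least $\tau$ each. It pulls at most $F_{k+1}(\tau)$ arms with probability at least $\tau$ each.*

*Proof.* Fix a node reached with positive probability, and order its exits lexicographically. Call an exit active if it is taken with positive probability. Its *rank* is the number of earlier active exits.

Given that no earlier exit is taken, an active exit is taken with probability at least $1/q$. Hence, given arrival at the node, the active exit of rank $j$ is taken with probability at most $e^{-j/q}$.

A leaf of positive probability is determined by the ranks $(j_1,\dots,j_k)$ along its path, and its probability is at most $\exp(-\sum_ij_i/q)$. There are $F_k(\tau)$ nonnegative integer vectors with $\sum_ij_i\le q\ln(1/\tau)$. For arms, use $k+1$ ranks. ∎

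In the next two lemmas, the algorithm deploys at most $M$ distinct policies, all with floor $1/q$. Its expected regret is at most $R$ on every MDP, where $0<R\le HK/64$.

### B.2 Searching the arms

**Lemma 6.** *With $1/\tau=3+6144R^2/(H^2K)$, we have $M>Lb/(2F_{k+1}(\tau))$.*

*Proof.* Suppose not. Let $E_y$ be the event that every deployed policy pulls arm $y$ with probability less than $\tau$. By Lemma 5, in every run $E_y$ holds for at least half of the arms. So some $y$ has $\Pr_{P^0}[E_y]\ge1/2$.

Set $\varepsilon=16R/(HK)\le1/4$, so that $K\tau\varepsilon^2\le1/24$. Stop the interaction when the algorithm first selects a policy that pulls $y$ with probability at least $\tau$, before this policy is run. The stopped history determines $E_y$, and contains at most $K\tau$ pulls of $y$ in expectation. By the chain rule, the KL divergence between its laws under $P^0$ and $P^y$ is at most
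$$K\tau\cdot\tfrac12\ln\frac1{1-4\varepsilon^2}\le3K\tau\varepsilon^2\le\frac18 .$$
Pinsker's inequality gives $\Pr_{P^y}[E_y]\ge1/4$.

On $E_y$, every episode in $P^y$ has regret at least $H_0\varepsilon(1-\tau)\ge H\varepsilon/3$. The expected regret is thus at least $HK\varepsilon/12>R$, a contradiction. ∎

### B.3 Opening the locks

**Lemma 7.** *With $\tau=e^{-\ell}$, we have $M>Lw/(12\ell F_k(\tau))$.*

*Proof.* Suppose not. Draw all code symbols independently and uniformly. First run the algorithm in the MDP in which every lock leads to the sink. For the analysis, we expose the codes gradually, starting with empty prefixes.

After the policy for an episode is chosen, do the following at each leaf. While its code is not fully exposed, and the policy has probability at least $\tau$ of reaching the leaf and playing the whole exposed prefix, expose the next symbol. Then run the episode. *Abort* the experiment if the episode reaches a leaf whose code is not fully exposed and plays its whole exposed prefix.

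The probability of an abort is at most $KL\tau\le1/4$. Before an abort, nothing depends on the unexposed symbols, so they remain independent and uniform.

A previously used policy exposes nothing, because prefixes only grow. By Lemma 5, a new policy exposes symbols at no more than $F_k(\tau)$ leaves. At such a leaf, at most $1/\tau$ of the $A^i$ extensions of the current prefix by $i$ symbols are played with probability at least $\tau$. Since $\ell\ge2$, the expected number of newly exposed symbols there is at most
$$\sum_{i\ge0}\min\{1,2^{-i}/\tau\}\le\log_2(1/\tau)+3\le3\ell .$$
In total, at most $3\ell MF_k(\tau)\le Lw/4$ symbols are exposed in expectation. So at most $L/4$ codes are fully exposed in expectation.

Without an abort, only fully exposed locks are opened. An independent uniform leaf $\sigma^*$ is therefore opened with probability at most $1/2$.

Now place the goal behind $\sigma^*$. The run is unchanged until this lock is first opened. With probability at least $1/2$, the algorithm collects no reward at all. Its expected regret, averaged over the instances, is at least $KH_0/2\ge HK/4>R$, a contradiction. ∎

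### B.4 Choosing the parameters

*Proof of Theorem 1.* The maximum defining $\Phi_q(S,AH)$ is attained at some $k\le\kappa$. Take
$$w=\Big\lfloor\frac H{2k+2}\Big\rfloor\ge\frac H{4k+4},\qquad L=\min\Big\{\Big\lfloor\frac{S-2}2\Big\rfloor,\,b^k\Big\}\ge\frac{\min\{S,(AH)^k\}}{5(8k+8)^k},$$
where we used $b\ge wA/2$.

For $R=HK/64$, both Lemma 6 and Lemma 7 have $\ln(1/\tau)\le\ell$. Hence $F_j(\tau)\le(q\ell+1)^j\le(2q\ell)^j$. The two lemmas give
$$M\ge\frac L{(2q\ell)^k}\max\Big\{\frac b{4q\ell},\frac w{12\ell}\Big\}\ge\frac L{(2q\ell)^k}\cdot\frac{w\lceil A/q\rceil}{24\ell}\ge\frac{\Psi}{30\,(16(k+1)\ell)^{k+1}} .$$
Since $k\le\kappa$, the theorem follows. ∎

*Proof of Theorem 3.* Fix $w\ge4$ with $e(3cq\ln w+1)\le w^{\epsilon/2}$. For $k\to\infty$, take
$$A=2,\qquad L=w^k,\qquad S=2w^k+2\le w^{k+1},\qquad H=2(k+1)w.$$
Apply Lemma 6 with $R=S^c\sqrt K\le HK/64$. For large $k$, independently of $K$, we have $1/\tau\le S^{3c}$. Hence $\ln(1/\tau)\le3c(k+1)\ln w$. The bound $\binom aj\le(ea/j)^j$ gives $F_{k+1}(\tau)\le w^{\epsilon(k+1)/2}$. Therefore
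$$M>\tfrac12w^{(k+1)(1-\epsilon/2)}\ge S^{1-\epsilon}$$
for large $k$. ∎

## C Rounding a Policy (Proof of Lemma 2)

The model is fixed throughout this section, so we omit it from the notation.

**Lemma 8.** *For every $\mathcal B$-policy $\nu$, there is a $\mathcal B$-policy $\mu$ that gives each allowed action probability at least $\eta/(AH)$ and satisfies $d^\mu\ge(1-\eta)d^\nu$ and $c(\mu)\le c(\nu)/(1-2\eta)$.*

*Proof.* Consider the following history-dependent policy. At each step, independently with probability $\eta/H$, it makes a *forced move*, uniform on $\mathcal B_h(s)$. Its other moves follow $\nu$ before the first forced move, and use an action with $\Delta=0$ afterwards. Let $\mu$ be its Markov version.

The lower bound on the action probabilities is immediate. No forced move occurs with probability at least $1-\eta$, which gives $d^\mu\ge(1-\eta)d^\nu$.

By admissibility,
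$$\mathbb EW_h(s_h)\le W_1(s_1)+\mathbb E\sum_{t<h}\Delta(x_t)\le c(\mu).$$
Forced moves at step $h$ therefore contribute at most $(\eta/H)\cdot2c(\mu)$ to $\langle d^\mu,\Delta\rangle$. All unforced moves together contribute at most $\langle d^\nu,\Delta\rangle$. Hence $c(\mu)\le c(\nu)+2\eta\,c(\mu)$. ∎

Lemma 1 needs a bounded function, but the ratio $\theta(X)/\theta(\mu)$ can be large. We round the half of the distribution of $X$ on which these ratios are small, and postpone the other half.

**Lemma 9.** *For every $\mathcal B$-policy $\nu$, there are $D_u$ many $\mathcal B$-policies of resolution $q$ and a further $\mathcal B$-policy $\nu'$ with the following property. If $\bar\theta$ and $\bar c$ denote averages over the $D_u$ policies, then for every target,*
$$\bar\theta+\tfrac12\theta(\nu')\ge(1-2\eta)\,\theta(\nu),\qquad\max\{\bar c,\ c(\nu')\}\le\frac{2c(\nu)}{1-2\eta}.\tag{1}$$

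*Proof.* Take $\mu$ from Lemma 8 and let $X\sim\mu$. Targets with $\theta(\mu)=0$ have $\theta(\nu)=0$ and can be ignored.

Let $G$ be the event that $\theta(X)\le2u\,\theta(\mu)$ for every remaining target. Markov's inequality and a union bound give $\Pr[G]\ge1/2$. Thus $\chi=\mathbf 1_G/(2\Pr[G])$ lies in $[0,1]$ and has mean $1/2$.

Let $\nu'$ be the Markov version of the mixture whose density with respect to the law of $X$ is $2(1-\chi)$. Then
$$\theta(\mu)=\mathbb E[\chi\,\theta(X)]+\tfrac12\theta(\nu'),\qquad c(\nu')\le2c(\mu).$$

Draw $D_u$ independent $q$-samples of $\mu$. For a target $\theta$, put $f=\chi\,\theta(X)/\theta(\mu)$. Then $0\le f\le2u$ and $\mathbb Ef\le1$. Each sample $\pi$ satisfies $\theta(\pi)\ge\theta(\mu)Z$, where $Z=\mathbb E_{X\sim\pi}f(X)$.

Lemma 1 gives $\mathbb EZ^2\le4\Phi_q(2u,\Lambda_u)$. By Lemma 4(a) and the choice of $D_u$, we have $\bar Z\ge\mathbb Ef-\eta$ except with probability $1/(4u)$. In that case,
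$$\bar\theta+\tfrac12\theta(\nu')\ge(1-\eta)\theta(\mu)\ge(1-2\eta)\theta(\nu).$$
Also $\mathbb E\bar c=c(\mu)$, so $\bar c\le2c(\mu)$ except with probability $1/2$. All requirements hold together with probability at least $1/4$. ∎

This step can be carried out without computing $\chi$. Once the samples are drawn, (1) is a system of linear constraints on the occupancy of $\nu'$. One resamples until it is feasible, which takes at most four attempts in expectation.

*Proof of Lemma 2.* Put $\nu_1=\nu$. For $j=1,\dots,J$, apply Lemma 9 to $\nu_j$. This gives the policies $\pi^{j,i}$, their averages $\bar\theta_j$ and $\bar c_j$, and the next policy $\nu_{j+1}$.

Multiply the first inequality of (1) by $2^{-j}$ and use induction on $j$. Since $(1-2\eta)^J\ge1/2$,
$$\sum_{j=1}^J2^{-j}\bar\theta_j+2^{-J-1}\theta(\nu_{J+1})\ge(1-2\eta)^J\,\frac{\theta(\nu)}2\ge\frac{\theta(\nu)}4 .$$
As $\theta(\nu_{J+1})\le1$, this proves the first claim.

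The second inequality of (1) gives $2^{-j}\bar c_j\le(1-2\eta)^{-j}c(\nu)\le2c(\nu)$. Summing over $j$ proves the second claim. ∎

## D Proof of Theorem 2

**The number of batches.** All batch lengths are determined by $S,A,H,K,q,\delta$. A phase $m\ge1$ starts only if $T_{m-1}/2\le K$, that is, $T_m\le8K$. Hence there are at most $J$ phases, and each has $\epsilon_m\ge K^{-1/2}$. The number of batches is at most
$$2H\lceil A/q\rceil JD_S+J^2D_n .$$

If $B^j\ge u$ and $z\ge1$, comparing the terms with $k\le j$ and $k>j$ separately shows that $\Phi_q(2u,zB)\le2z^j\Phi_q(u,B)$. We apply this with $B=AH$, $z=O(\ell^2)$, and $(u,j)$ equal to $(S,\kappa)$ or $(n,\kappa+1)$. Moreover,
$$\Phi_q(n,AH)=\max\Big\{1,\ \frac{AH}q\,\Phi_q(S,AH)\Big\}\le\Psi .$$
Since $J=O(\ell)$ and $D_u=O(\ell^3\Phi_q(2u,\Lambda_u))$, the total is at most $\Psi(C\ell)^{2\kappa+7}$.

**The good event.** Write $\xi(x)=(P_x-\hat P_x)V^*_{h+1}$ and $\sigma^2(x)=\mathbb V(\hat P_x,V^*_{h+1})$. Let $\mathcal G$ be the event that, after every episode and for all $x$ and $s'$,
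$$|\hat P_x(s')-P_x(s')|\le\frac{P_x(s')}{2H}+\frac{2H\iota}{N(x)},\tag{2}$$
$$|\xi(x)|\le\sqrt{\frac{2\sigma^2(x)\iota}{N(x)}}+\frac{3H\iota}{N(x)},\tag{3}$$
$$\sum_{\text{past episodes }k}d_P^{\pi_k}(x)\le4\iota N(x).\tag{4}$$

View the successive transitions from each $x$ as an i.i.d. sequence. Lemma 4(b) with the AM–GM inequality gives (2), and Lemma 4(c) gives (3), for each sample size up to $K$. Both are trivial at unvisited triples. Lemma 4(d) gives (4). The total failure probability is at most $(2nSK+3nK+n)e^{-\iota}\le\delta$. We assume $\mathcal G$ from now on.

### D.1 Raw exploration

**Lemma 10.** *For each $x$, take $N(x)$, $\hat P_x$ and $p_x=\underline P_x$ at a common time, which may depend on $x$. For $p'\in\{P,\hat P\}$ and every policy $\pi$,*
$$d_p^\pi\le d_{p'}^\pi\le8d_p^\pi+64SH\iota\sum_x\frac{d_p^\pi(x)}{N(x)} .$$

*Proof.* By (2) and the definition of $\underline P$,
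$$p_x(s')\le p'_x(s')\le(1+2/H)\,p_x(s')+8H\iota/N(x).$$
The left inequality gives the first claim.

For the second, fix a triple $y$ in layer $h$. Let $v_t(s)$ and $v'_t(s)$ be the probabilities of visiting $y$ from $(t,s)$ under $p$ and $p'$. Since $v'\le1$, backward induction gives
$$v'_t(s)\le\Big(1+\frac2H\Big)^{h-t}\Big(v_t(s)+\mathbb E_{\pi,p}\Big[\sum_{i=t}^{h-1}\frac{8SH\iota}{N(x_i)}\,\Big|\,s_t=s\Big]\Big).$$
Finally, $(1+2/H)^H\le e^2<8$. ∎

**Lemma 11.** *Let $T\le K$. At every time after `RawExploration`$(\mathcal B,T)$ finishes, every $\mathcal B$-policy satisfies*
$$d^\pi_{\hat P}\le\frac\Gamma TN,\qquad d_P^\pi\le8d_{\hat P}^\pi+\frac\Gamma T,\qquad d_{\hat P}^\pi\le8d_P^\pi+\frac\Gamma T .$$

*Proof.* Let $p$ be the final model of Algorithm 2, and let $N_0(x)$ be the count at the time $p_x$ was set. Occupancies in layer $h$ depend only on the earlier layers of $p$. These were already fixed when layer $h$ was explored.

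Fix an allowed $x=(h,s,a)$ and a $\mathcal B$-policy $\pi$. Under $p$, the policy $\nu$ for layer $h$ reaches $s$ with probability at least $d_p^\pi(x)/S$. By Lemma 2, the inequality $p\le P$, and (4),
$$\frac T{2A}\Big(\frac{d^\pi_p(x)}{4S}-2^{-J}\Big)\le4\iota N_0(x).$$
Since $T2^{-J}\le1$, we obtain $d_p^\pi\le40n\iota N_0/T$. Lemma 10 then gives $d_P^\pi\le\gamma N_0$, where $\gamma=2880n^3\iota^2/T$.

At any later time, apply Lemma 10 to the current lower model. Its occupancy is at most $\min\{d_P^\pi,d_{\hat P}^\pi\}\le\gamma N$. The additive term in that lemma is therefore at most $64n^2\iota\gamma$. All three claims follow from $72n^2\iota\gamma\le\Gamma/T$. ∎

### D.2 Action elimination

For a call of `Eliminate`, write
$$\hat R(\pi)=\langle d_{\hat P}^\pi,\hat\Delta\rangle,\qquad R(\pi)=\langle d_{\hat P}^\pi,\Delta^*\rangle,\qquad W_1=W_1(s_1).$$

**Lemma 12.** *Let $\epsilon\le1$, and suppose that the input sets $\mathcal B$ contain all optimal actions. Then so do the output sets, and every $\mathcal B$-policy satisfies*
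$$\hat R(\pi)\le2R(\pi)+2W_1,\qquad R(\pi)\le2\hat R(\pi)+W_1.\tag{5}$$

*Proof.* We prove (5) from an arbitrary start $(h,s)$, with $W=W_h(s)$ in place of $W_1$. Below, $\mathbb E\sum$ denotes the expected sum from this start under $\pi$ and $\hat P$.

*Bounding the model error.* Let $Y=\mathbb E\sum|\xi|$. For each triple $x=(t,s',a)$,
$$V_t^*(s')-\hat P_xV^*_{t+1}=r(x)+\Delta^*(x)+\xi(x).\tag{6}$$
Telescoping gives $\mathbb E\sum(r+\Delta^*)\le H+Y$. Telescoping the squares gives
$$\mathbb E\sum\sigma^2\le\mathbb E\sum_t\big(V_t^*(s_t)^2-(\hat P_{x_t}V^*_{t+1})^2\big)\le2H\,\mathbb E\sum(r+\Delta^*+|\xi|)\le2H^2+4HY .$$
By (3), the AM–GM inequality and $|\xi|\le H$, we have $|\xi|\le\epsilon\sigma^2/(8H^2)+g/2$. Hence $Y\le\epsilon/4+Y/2+\frac12\mathbb E\sum g$. By the definition of $W$,
$$Y\le\epsilon+\mathbb E\sum g\le\tfrac12\big(W+\hat R(\pi)\big).$$

*Comparing the gaps.* The empirical value of $\pi$ equals $\hat V_h(s)-\hat R(\pi)$. By (6), it also equals $V_h^*(s)-R(\pi)-\mathbb E\sum\xi$. Therefore
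$$\Big|\hat V_h(s)-V_h^*(s)-\hat R(\pi)+R(\pi)\Big|\le\tfrac12\big(W+\hat R(\pi)\big).$$
The greedy policy has $\hat R=0$, so $\hat V_h(s)-V_h^*(s)\le W/2$. A policy using only optimal actions has $R=0$, so $\hat V_h(s)-V_h^*(s)\ge-W/2$. Thus $|\hat R(\pi)-R(\pi)|\le W+\hat R(\pi)/2$ for every $\pi$, which implies (5).

*Optimal actions survive.* Let $a$ be optimal at $(h,s)$, and let $\pi$ play $a$ followed by optimal actions. Then $R(\pi)=0$, so $\hat\Delta(h,s,a)\le\hat R(\pi)\le2W_h(s)$. ∎

By induction, Lemma 12 applies to every call made by Algorithm 1.

### D.3 Regret in the first two stages

The first stage lasts at most $AH(K^{2/5}+JD_S)$ episodes. Its regret is at most $\mathrm{poly}\cdot K^{2/5}$.

Consider the next call of `Eliminate`, with $\epsilon=K^{-1/5}$. By Lemma 11, every policy satisfies
$$\langle d_{\hat P}^\pi,g\rangle\le\zeta:=14nH^2\iota\,\Gamma K^{-1/5}.$$
Apply this to the policy that follows $\pi$ before step $h$ and the maximizer defining $W$ afterwards. It gives $\mathbb E_{\pi,\hat P}W_h(s_h)\le2\epsilon+2\zeta$.

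If $\pi$ uses only surviving actions, it follows that $\hat R(\pi)\le4H(\epsilon+\zeta)$. By Lemma 11 and (5),
$$\mathrm{Reg}(\pi)\le8R(\pi)+nH\Gamma K^{-2/5}\le\mathrm{poly}\cdot K^{-1/5}.$$
The second stage lasts at most $AH(K^{3/5}+JD_S)$ episodes. Its regret is also at most $\mathrm{poly}\cdot K^{2/5}$.

### D.4 Regret in the third stage

We may assume that
$$2^{23}nH^2\iota\,\rho\le K^{-1/2}.\tag{7}$$
Otherwise $K\le\mathrm{poly}$, and the trivial regret bound $HK$ suffices. Under (7), every phase has $T_m\le8K$ and $18nH\rho\le2^{-18}\epsilon_m$. Throughout this stage, Lemma 11 holds with $\Gamma/T=\rho$.

In a phase with accuracy $\epsilon$, the policy $\nu$ maximizes a concave function over the occupancy polytope. First-order optimality gives, for every $\mathcal B$-policy $\pi$,
$$\sum_x\frac{d_{\hat P}^\pi(x)+\rho}{d_{\hat P}^\nu(x)+\rho}+\frac n\epsilon\hat R(\nu)\le\frac n\epsilon\big(\epsilon+\hat R(\pi)\big).\tag{8}$$
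Taking $\pi$ greedy shows that $\hat R(\nu)\le\epsilon$.

**Lemma 13.** *In every phase $m$, $W_1\le3\epsilon_m$.*

*Proof.* For $m=0$, Lemma 11 and (7) give $W_1\le2+28nH^2\iota\rho\le3$.

Assume the claim for phase $m$, and write $\epsilon=\epsilon_m$. Primes denote quantities at the start of phase $m+1$. Let $\pi$ be any policy for the sets $\mathcal B$ returned in phase $m$.

*The new bonuses are small.* By Lemma 2, Lemma 11, (4) and $2^{-J}\le\rho$,
$$d_{\hat P}^\nu+\rho\le32\sum_{j,i}\omega_j\,d_P^{\pi^{j,i}}+9\rho\le\frac{128\iota N'}{T_m}+9\rho .$$
Since $g'=\min\{2H,\,28H^2\iota/(\epsilon N')\}$, this yields
$$g'(x)\big(d_{\hat P}^\nu(x)+\rho\big)\le\frac{3584H^2\iota^2}{\epsilon T_m}+18H\rho\le2^{-17}\,\frac\epsilon n .$$
Applying Lemma 11 twice gives $d^\pi_{\hat P'}\le64d^\pi_{\hat P}+9\rho$, and the same inequality with the two models exchanged. Together with (8),
$$2\langle d^\pi_{\hat P'},g'\rangle\le2^{-10}\big(\epsilon+\hat R(\pi)\big).\tag{9}$$

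*The new gaps control the old ones.* We use (5) in both phases, the comparison of the two models, and the induction hypothesis:
$$\hat R(\pi)\le2R(\pi)+6\epsilon\le128R'(\pi)+18nH\rho+6\epsilon\le256\hat R'(\pi)+128W_1'+7\epsilon .$$
Since $W_1'\ge2\epsilon_{m+1}=\epsilon$, the right side of (9) is at most $(\hat R'(\pi)+W_1')/4$. Therefore
$$W_1'=2\epsilon_{m+1}+\max_\pi\big(2\langle d^\pi_{\hat P'},g'\rangle-\hat R'(\pi)\big)\le2\epsilon_{m+1}+W_1'/4 .$$
This gives $W_1'\le3\epsilon_{m+1}$. ∎

It remains to sum the regret. In phase $m$, Lemma 13 gives $c(\nu)=W_1+\hat R(\nu)\le4\epsilon_m$. By Lemma 11 and (5), each deployed policy satisfies
$$\mathrm{Reg}(\pi)\le8R(\pi)+nH\rho\le16c(\pi)+\epsilon_m .$$
By the cost bound in Lemma 2, the regret of the phase is at most $129JT_m\epsilon_m+HJD_n$. The last term pays for rounding the batch lengths up. The same bound holds if the phase is cut short.

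Finally, $T_m\epsilon_m=2^{15}H\iota\sqrt{nT_m}$ doubles from one phase to the next, and $T_m\le8K$. The third stage therefore has regret $O(J\iota\sqrt{SAH^3K})+\mathrm{poly}$. Adding the regret of the first two stages proves Theorem 2. ∎
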